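# Factorable programming without branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite relaxations strengthen the usual relaxation of a factorable program by using bounded underestimators of its inner-functions. We show that these relaxations are complete. If the estimators are read off the current relaxation and the construction is repeated, the relaxations converge to the convex hull of every bounded factorable program, with no branching and no new variables. After one square is added for each of the $r$ inner-functions, we determine the rate of convergence. With $n$ estimators per inner-function, the worst-case error after $k$ rounds has order exactly $k^{-n}$. With no limit on $n$, it is $r\,e^{-(2+o(1))\sqrt{k/r}}$. Finally, every spatial branch-and-bound tree can be replaced by quasi-polynomially many linear inequalities of this kind, while some problems that need only linearly many such inequalities require exponentially large trees.

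**Key words.** Mixed-integer nonlinear programming, composite relaxation, relaxation propagation, cutting planes, spatial branch-and-bound

**AMS subject classifications.** 90C26, 90C11, 90C57

## 1. Introduction

Global solvers for mixed-integer nonlinear programs combine three operations. First, they relax each node of an expression graph using bounds on its arguments [17]. Second, they use the relaxation to tighten these bounds. Third, they partition the domain, by spatial branching or through a mixed-integer programming (MIP) relaxation. Convergence rests on the third operation, since alternating the first two can stall [7].

The composite relaxations of He and Tawarmalani [12, 13] describe an argument by its bounds and also by underestimators that have smaller upper bounds. In [14], the same authors propagate such estimators up an expression tree and combine them with discretization. In their experiments, the linear program obtained by propagation alone is stronger than a coarse MIP relaxation that ignores estimators. On the other hand, one application of the construction need not approach the convex hull, however many estimators it uses [21]. This leaves open how much of the work of partitioning can be done by estimators.

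In this paper, we show that estimators can do all of it. In one *round*, we take the estimators that are valid for the current relaxation and add all composite inequalities that use at most $n$ of them per argument. The case $n=0$ is bound tightening followed by the usual relaxation. For every $n\ge1$, the rounds converge to the convex hull. They converge much faster if the formulation contains the square of each of its $r$ arguments, and then the order of convergence *equals* the number of estimators. The worst-case errors after $k$ rounds are as follows.

| Estimators | Original variables | With squares |
|---|---|---|
| $n=0$ | no convergence | no convergence |
| $1\le n<\infty$ | $O\big((r/k)^{n/(n+1)}\big)$ and $\Omega(1/k)$ | $\Theta\big(r\,(r/k)^n\big)$ |
| $n=\infty$ | $O\big((r/k)\log(k/r)\big)$ and $\Omega(1/k)$ | $r\,e^{-(2+o(1))\sqrt{k/r}}$ |

We also compare estimators with branching on each individual instance. Suppose that a spatial branch-and-bound tree with $T$ leaves proves a bound with feasibility tolerance $\epsilon$. In the formulation with squares, the same bound is proved by $(T/\epsilon)^{O(\log T)}$ linear composite inequalities per node of the expression graph, for fixed arity and Lipschitz constant. In the other direction, trees can be exponentially larger than proofs by composite inequalities.

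Several convergent schemes without branching are known. The closest is the successive convex relaxation method of Kojima and Tunçel [16] for quadratic systems, which lifts to a matrix of products in each round. Its number of rounds is bounded in [15, 20]; to our knowledge, those bounds grow like a power of $1/\epsilon$. Asymptotic convergence of closures of cuts derived from forbidden convex sets is proved in [6, 18]. One can also convexify exactly one variable at a time, as Balas [2] does for facial disjunctions, or introduce binary expansions of a preset accuracy and apply lift-and-project [3]. Our upper bound with squares follows the same one-variable-at-a-time plan, but neither the variables nor the family of cuts depend on the accuracy. We know of no earlier closure for general continuous nonconvex problems whose rate of convergence has been determined exactly.

For 0–1 problems, cutting planes simulate variable branching [10, 4], and this fails for general integer variables [4]. Fleming et al. [11] give a quasi-polynomial simulation of branching on integer disjunctions with bounded coefficients. Those arguments use integrality to turn branches into faces of the relaxation. A branch on a continuous variable is not a face, and this is the difficulty that Section 5 overcomes.

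Section 2 defines composite cuts. Section 3 proves convergence in the original variables, and Section 4 finds the exact rate with squares. Section 5 treats branching. Section 6 gives a finite cutting-plane algorithm and a linear-size simulation in the variables of [14].

**Notation.** We write $[r]=\{1,\dots,r\}$ and $y^+=\max\{y,0\}$. The subvector of $x$ indexed by $A$ is $x_A$, and $\mathbb E$ denotes expectation. The letter $\ell$ always denotes an affine function.

## 2. Preliminaries

A factorable program has one variable for each node of its expression graph. We collect its linear and convex constraints in a compact convex set $R_0\subseteq\mathbb R^N$. The variables $x_1,\dots,x_r$ that enter nonlinear operations are the *arguments*. They represent the inner-functions, and we scale them to lie in $[0,1]$ on $R_0$.

Each nonlinear node $v\in V\subseteq[N]$ has a set $A_v\subseteq[r]$ of at most $d$ arguments and an outer-function $\phi_v:[0,1]^{A_v}\to\mathbb R$. The output $x_v$ may be an argument of other nodes. The feasible set is

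$$S:=\{x\in R_0\mid \nu(x)=0\},\qquad \nu(x):=\max_{v\in V}\big|x_v-\phi_v(x_{A_v})\big|.$$

Unless stated otherwise, we assume that the first-order Taylor polynomial $\phi_{v,t}$ of $\phi_v$ at $t$ satisfies, for some $\Lambda\ge1$,

$$|\phi_v(y)-\phi_{v,t}(y)|\le\Lambda\|y-t\|_2^2\qquad\text{for all }y,t\in[0,1]^{A_v}.\tag{2.1}$$

Bounded integer variables are covered, since $Kx_i\in\mathbb Z$ says that the node $\sin(\pi Kx_i)$ has output zero.

**Definition 2.1.** Let $R\subseteq R_0$ be compact and convex. An *estimator* of $x_i$ at *level* $a\in\mathbb R$ is an affine function $u$ with $u(x)\le\min\{x_i,a\}$ on $R$. Fix a node $v$ and, for each $i\in A_v$, at most $n$ estimators $u_{ij}$ at levels $a_{ij}$. Let $\alpha$ be affine and $\beta_{ij}\ge0$, and suppose that

$$\alpha\big(y,\phi_v(y)\big)+\sum_{i,j}\beta_{ij}\min\{y_i,a_{ij}\}\le0\tag{2.2}$$

for all $y$ in the smallest box containing $\{x_{A_v}\mid x\in R\}$. Then

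$$\alpha(x_{A_v},x_v)+\sum_{i,j}\beta_{ij}u_{ij}(x)\le0\tag{2.3}$$

is a *composite cut of order $n$* for $R$. The *closure* $C_n(R)$ is the set of points of $R$ that satisfy all such cuts. The value $n=\infty$ allows any finite number of estimators. We write $R_k:=C_n^k(R_0)$.

Composite cuts are valid on $S\cap R$, so $\operatorname{conv}(S)\subseteq R_k$ for all $k$. They are the linear inequalities of the composite relaxation of [12], with estimators certified by $R$. For a product and $n=1$, they are generated by the twelve inequalities propagated in [14]. If $R$ is a polytope, the best estimator at a given point and level is found by a linear program.

Our upper bounds use only cuts for which (2.2) holds on the whole unit box. Our lower bounds allow the tightened box.

The following form of the definition is convenient. Call $(y_i-a)^+$, $(a-y_i)^+$ and $|y_i-a|$ *hinges*. Each is an affine function minus a positive multiple of $\min\{y_i,a\}$. Suppose that $\alpha(y,\phi_v(y))$ is at most a nonnegative combination of hinges, with at most $n$ hinges per argument. Replacing each hinge by an affine function that overestimates it on $R$ then gives a composite cut of order $n$.

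The lower bounds use the following test.

**Lemma 2.2.** *Suppose that every argument ranges over all of $[0,1]$ on $R$, and let $p\in R$. Suppose that for every node $v$ and every choice of at most $n$ levels $a_{ij}$ per argument, there are a random vector $Y\in[0,1]^{A_v}$ and random points $X^{ij}\in R$ with*

$$\mathbb E\big(Y,\phi_v(Y)\big)=(p_{A_v},p_v),\qquad \mathbb EX^{ij}=p,\qquad \mathbb E|X^{ij}_i-a_{ij}|\ge\mathbb E|Y_i-a_{ij}|.$$

*Then $p\in C_n(R)$.*

*Proof.* Since $2\min\{y,a\}=y+a-|y-a|$, every estimator satisfies

$$u_{ij}(p)=\mathbb Eu_{ij}(X^{ij})\le\mathbb E\min\{X^{ij}_i,a_{ij}\}\le\mathbb E\min\{Y_i,a_{ij}\}.$$

Taking expectations in (2.2) at $y=Y$ shows that $p$ satisfies (2.3). ∎

## 3. Convergence via repeated propagation

The basic step turns an affine majorant of a parabola into estimators. For $\eta\in(0,1)$, let

$$\kappa_n(\eta):=n\,\eta^{-1/n}\quad(1\le n<\infty),\qquad \kappa_\infty(\eta):=1+\tfrac12\ln(1/\eta).$$

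**Lemma 3.1.** *Let $1\le n\le\infty$, let $\phi_v$ satisfy (2.1) with constant $\Lambda_v$, and let $t\in[0,1]^{A_v}$. Let $h$ be affine with $h(x)\ge(x_i-t_i)^2$ on $R$ for all $i\in A_v$. Then, on $C_n(R)$,*

$$\pm\big(x_v-\phi_{v,t}(x_{A_v})\big)\le\Lambda_v|A_v|\big(\eta+\kappa_n(\eta)h(x)\big).$$

*For finite $n$, each of the two inequalities follows from a single cut.*

*Proof.* Let $n$ be finite, fix $i\in A_v$, and put $s=|y_i-t_i|\le1$. By (2.1), it suffices to bound $s^2$ by a constant plus a nonnegative combination of $n$ hinges, in such a way that overestimating the hinges gives at most $\eta+\kappa_n(\eta)h$.

For $c>0$, the function $(s-c)^+$ is a sum of two hinges. Since $s-c\le s^2/(4c)$, each of them is overestimated on $R$ by $h/(4c)$. Put $\rho=\eta^{-1/n}$, $m=\lceil n/2\rceil$ and $c_j=\rho^{j-m}$.

If $n=2m$, interpolation at $\pm c_0,\dots,\pm c_m$ gives

$$s^2\le c_0^2+(c_0+c_1)(s-c_0)^++\sum_{j=1}^{m-1}(c_{j+1}-c_{j-1})(s-c_j)^+.$$

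There are $n$ hinges, and $c_0^2=\eta$. After substitution, the coefficient of $h$ is

$$\tfrac12\big[1+\rho+(m-1)(\rho-1/\rho)\big]\le n\rho.\tag{3.1}$$

If $n=2m-1$, interpolation at $0,\pm c_1,\dots,\pm c_m$ gives

$$s^2\le c_1s+\sum_{j=1}^{m-1}c_{j+1}(s-c_j)^+,$$

again with $n$ hinges. The first term is overestimated by $c_1^2/\rho+\rho h/4=\eta+\rho h/4$. The total coefficient of $h$ is $\rho/4+(m-1)\rho/2\le n\rho$.

For $n=\infty$, let $m\to\infty$ in the even case with $\eta$ fixed. The left-hand side of (3.1) tends to $\kappa_\infty(\eta)$. ∎

**Theorem 3.2.** *Let $1\le n\le\infty$ and $M>0$, and suppose that $\ell+M\nu\ge0$ on $R_0$. Then, for all $k\ge1$ and $\eta\in(0,1)$,*

$$\ell\ge-M\Lambda d\Big(\eta+\frac{r\,\kappa_n(\eta)}{4k}\Big)\qquad\text{on }R_k.\tag{3.2}$$

*Consequently, $\bigcap_kR_k=\operatorname{conv}(S)$.*

*Proof.* Put $\kappa=\kappa_n(\eta)$, $B=M\Lambda d$ and

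$$G_k(x):=\frac{k}{B\kappa}\big(\ell(x)+B\eta\big)+\sum_{i\in[r]}x_i(1-x_i).$$

We show by induction that $G_k\ge0$ on $R_k$. This is clear for $k=0$.

Let $p\in R_{k+1}$. The function $h(x)=G_k(x)+\sum_{i\in[r]}(x_i-p_i)^2$ is affine, and it is at least $(x_i-p_i)^2$ on $R_k$ for each $i$. Lemma 3.1 with $t=p_{A_v}$, evaluated at $p$, gives $\nu(p)\le\Lambda d\,(\eta+\kappa G_k(p))$. Hence

$$0\le\ell(p)+M\nu(p)\le\ell(p)+B\eta+B\kappa G_k(p)=B\kappa\,G_{k+1}(p).$$

This completes the induction, and (3.2) follows from $x_i(1-x_i)\le1/4$.

Now suppose that $\ell>0$ on $S$. Then $\nu$ is positive on the compact set $\{x\in R_0\mid\ell(x)\le0\}$, so a suitable $M$ exists. Letting $k\to\infty$ and then $\eta\to0$ shows that $\ell\ge0$ on $\bigcap_kR_k$. The last claim follows by strict separation. ∎

For $k>r$, the choices $\eta=(r/k)^{n/(n+1)}$ and $\eta=r/k$ give the upper bounds listed for the original variables in Section 1.

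**Remark 3.3.** If $\operatorname{dist}(x,S)\le M\nu(x)$ on $R_0$, the hypothesis holds for every valid inequality with a unit normal. Then (3.2) bounds the Hausdorff distance between $R_k$ and $\operatorname{conv}(S)$.

Convergence itself needs only continuous outer-functions. For each $\epsilon_0>0$ there is a $\Lambda$ with $|\phi_v(y)-\phi_v(t)|\le\epsilon_0+\Lambda\|y-t\|_2^2$. The proofs above, with the constant $\phi_v(t)$ in place of $\phi_{v,t}$, give (3.2) with an additional error $M\epsilon_0$.

The next example shows that, in the original variables, no number of estimators gives a rate better than $1/k$.

**Example 3.4.** Let $R_0=[0,1]^4$, with nodes $x_3=x_1x_2$ and $x_4=x_1x_2$. Put $U(y)=y_1(1-y_1)y_2(1-y_2)$. We claim that

$$p_k(y):=\Big(y_1,\ y_2,\ y_1y_2+\frac{U(y)}{k+1},\ y_1y_2\Big)\in R_k\qquad\text{for all }y\in[0,1]^2.$$

Since $0\le U(y)\le\min\{y_1,y_2\}-y_1y_2$, the claim holds for $k=0$. For the same reason, there are Bernoulli variables $\xi_1,\xi_2$ with means $y_1,y_2$ and covariance $U(y)$. Put $Y_i=y_i+(\xi_i-y_i)/\sqrt{k+2}$. Then $\mathbb E\,Y_i(1-Y_i)=\frac{k+1}{k+2}\,y_i(1-y_i)$, so

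$$\mathbb E\,p_k(Y_1,y_2)=\mathbb E\,p_k(y_1,Y_2)=p_{k+1}(y).$$

Apply Lemma 2.2 with these two random points. Use $Y$ for the node $x_3$, and independent copies of $Y_1$ and $Y_2$ for the node $x_4$. This proves the claim by induction. Thus $\max_{R_k}(x_3-x_4)\ge1/(16(k+1))$, although $x_3=x_4$ on $S$.

## 4. Exact rates of convergence via squares

For a variable $w_i$ that represents $x_i^2$, define

$$\Delta_i:=w_i-x_i^2,\qquad q_{i,t}:=w_i-2tx_i+t^2=\Delta_i+(x_i-t)^2.$$

The function $q_{i,t}$ is affine, and $\Delta_i=\min_{t\in[0,1]}q_{i,t}$. We say that the program *has squares* if there is a node $w_i=x_i^2$ for every argument and $R_0$ satisfies, for all $i$, $v$ and $t$,

$$x_i^2\le w_i\le x_i,\qquad |x_v-\phi_{v,t}(x_{A_v})|\le\Lambda\sum_{i\in A_v}q_{i,t_i}.\tag{4.1}$$

These convex constraints are valid by (2.1). They express the familiar convexification by a quadratic term [1]. Every program can be given squares by adding at most $r$ variables, without changing $r$.

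Taking $t=x_{A_v}$ in (4.1) gives $\nu\le\Lambda\sum_i\Delta_i$. Hence the hypothesis of Theorem 3.2 implies $\ell+M\Lambda\sum_i\Delta_i\ge0$, and it remains to remove the terms $\Delta_i$.

### 4.1. Upper bounds

Let $\theta_0=1/4$ and

$$\theta_{m+1}=\theta_m-\frac{\theta_m-\eta_m}{\kappa_n(\eta_m)},$$

where $\eta_m=\theta_m/2$ for finite $n$, and $\eta_m=\theta_m/\ln(1/\theta_m)$ for $n=\infty$. The sequence is positive and decreasing.

**Lemma 4.1.** *Let the program have squares, let $M>0$, and suppose that $\ell+M\Delta_i\ge0$ on $R$. Then, for $t\in[0,1]$, $\eta\in(0,1)$ and $\kappa=\kappa_n(\eta)$,*

$$\ell+M\eta/\kappa+M(1-1/\kappa)\,q_{i,t}\ge0\qquad\text{on }C_n(R).\tag{4.2}$$

*For finite $n$, this follows from a single cut. Moreover, $\ell+M\theta_m\ge0$ on $C_n^m(R)$ for every $m\ge0$.*

*Proof.* The affine function $h=\ell/M+q_{i,t}$ is at least $(x_i-t)^2$ on $R$. Lemma 3.1 for the node $w_i=x_i^2$, with $\Lambda_v=1$, gives $q_{i,t}\le\eta+\kappa h$. This is (4.2).

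The last claim holds for $m=0$ because $\Delta_i\le1/4$. Assume that it holds for $m$, for all $R$, $\ell$ and $M$. Take $\eta=\eta_m$ in (4.2), minimize over $t$, and apply the claim to the resulting inequality on $C_n(R)$. On $C_n^{m+1}(R)$ we obtain

$$0\le\ell+M\eta_m/\kappa+M(1-1/\kappa)\theta_m=\ell+M\theta_{m+1}.\qquad∎$$

**Theorem 4.2.** *Let $1\le n\le\infty$ and $m\ge1$.*

*(a) If the program has squares and $\ell+M\sum_i\Delta_i\ge0$ on $R_0$ with $M>0$, then $\ell\ge-Mr\theta_m$ on $R_{rm}$. Here*

$$\theta_m\le(4n^2/m)^n\quad(n<\infty),\qquad \theta_m\le e^{-(2+o(1))\sqrt m}\quad(n=\infty).$$

*(b) For every $r$, there are a program with squares and an $\ell$ with $\ell+\sum_i\Delta_i\ge0$ on $R_0$ such that*

$$\min_{R_{rm}}\ell\le-\frac r{64}(36m)^{-n}\quad(n<\infty),\qquad \min_{R_{rm}}\ell\le-r\,e^{-(2+o(1))\sqrt m}\quad(n=\infty).$$

*The $o(1)$ terms depend only on $m$.*

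For $n=\infty$ and $M=1$, the worst-case number of rounds needed for error $\epsilon$ is therefore $(\frac14+o(1))\,r\ln^2(r/\epsilon)$.

*Proof of (a).* Fix $t_2,\dots,t_r$ and apply Lemma 4.1 with $i=1$ to $\ell+M\sum_{i\ge2}q_{i,t_i}$. Minimizing over $t_2,\dots,t_r$ gives $\ell+M\theta_m+M\sum_{i\ge2}\Delta_i\ge0$ on $R_m$. Repeating this for $i=2,\dots,r$ proves the first claim.

For finite $n$, we have $\theta_{m+1}\le\theta_m\big(1-\theta_m^{1/n}/(4n)\big)$. Since $(1-s)^{-1/n}\ge1+s/n$, it follows that $\theta_{m+1}^{-1/n}\ge\theta_m^{-1/n}+1/(4n^2)$. Summing gives the stated bound.

For $n=\infty$, put $\omega_m=\ln(1/\theta_m)\ge\ln4$. Then

$$\omega_{m+1}-\omega_m\ge\frac{1-1/\omega_m}{1+\frac12(\omega_m+\ln\omega_m)}.$$

Hence $\omega_m\to\infty$, and $\omega_{m+1}^2-\omega_m^2\ge2\omega_m(\omega_{m+1}-\omega_m)\ge4-o(1)$. Summing gives $\omega_m\ge(2-o(1))\sqrt m$. ∎

### 4.2. Lower bounds

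We use a continuous version of the cropped cube from integer programming [8, 9]. The only nodes are $w_i=x_i^2$, and

$$R_0=\Big\{(x,w,\zeta)\ \Big|\ x_i^2\le w_i\le x_i\text{ for }i\in[r],\ \ 0\le\zeta\le\sum_i\Delta_i\Big\},\qquad \ell=-\zeta.\tag{4.3}$$

This program has squares, with $\Lambda=1$. Every argument ranges over $[0,1]$ on $S$, so Lemma 2.2 applies to every $R_k$. For $n=0$, it shows that the point with $x_i=w_i=1/2$ and $\zeta=r/4$ is never removed, although $\zeta=0$ on $S$.

For $n\ge1$, we write each surviving point as an average of points at which one $\Delta_i$ is slightly smaller. For $\gamma>\gamma'>0$, call $(\gamma,\gamma')$ a *$\delta$-step* if, for every finite list of at most $n$ reals $c_j$, there are random variables $Z$ and $W_j$ with mean zero such that

$$|Z|\le\tfrac14,\quad \mathbb EZ^2=\gamma,\quad |W_j|\le\delta,\quad \mathbb EW_j^2=\gamma-\gamma',\quad \mathbb E|W_j-c_j|\ge\mathbb E|Z-c_j|.$$

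**Lemma 4.3.** *Let $1/16\ge\gamma_0>\dots>\gamma_l>0$, and suppose that each $(\gamma_j,\gamma_{j+1})$ is a $\frac1{4l}$-step. Then, for the program (4.3), $\max_{R_k}\zeta\ge\big(r-\frac k{l+1}\big)\gamma_l$.*

*Proof.* Call the right-hand side $\zeta^*$. We may assume that it is positive. Define

$$E_j=\Big\{(y,y^2+\gamma_j)\ \Big|\ |y-\tfrac12|\le\tfrac j{4l}\Big\}\quad(0\le j\le l),\qquad E_{l+1}=\{(y,w)\mid y^2\le w\le y\}.$$

Each $E_j$ lies in $E_{l+1}$, because $y(1-y)\ge3/16$ on $[\frac14,\frac34]$. We show by induction on $k'\le k$ that $R_{k'}$ contains every point with

$$\zeta=\zeta^*,\qquad (x_i,w_i)\in E_{j_i}\text{ for all }i,\qquad \sum_ij_i\le k-k'.$$

The case $k'=k$ proves the lemma.

For $k'=0$, at most $k/(l+1)$ indices have $j_i=l+1$. The others have $\Delta_i\ge\gamma_l$, so $\sum_i\Delta_i\ge\zeta^*$.

Now let $p$ be such a point with $\sum_ij_i\le k-k'-1$. By induction, $p\in R_{k'}$. Fix a node $i$ and its levels.

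- If $j_i<l$, use the step $(\gamma_{j_i},\gamma_{j_i+1})$ with the differences between the levels and $x_i$. Put $Y=x_i+Z$. For a level with associated variable $W$, obtain $X$ from $p$ by replacing $(x_i,w_i)$ with $\big(x_i+W,\ (x_i+W)^2+\gamma_{j_i+1}\big)\in E_{j_i+1}$.
- If $j_i\ge l$, choose $Y\in[0,1]$ with $\mathbb E(Y,Y^2)=(x_i,w_i)$. Obtain $X$ by replacing $(x_i,w_i)$ with $(Y,Y^2)\in E_{l+1}$.

In both cases $\mathbb EX=p$, and the sum of the indices grows by at most one. Thus $X\in R_{k'}$, and Lemma 2.2 gives $p\in R_{k'+1}$. ∎

**Lemma 4.4.** *Let $\gamma>\gamma'>0$.*

*(a) Let $1\le n<\infty$, $\rho>1$ and $g=\rho^{-n}/16$. If $\gamma\le g$ and $\gamma-\gamma'=9g/\rho$, then $(\gamma,\gamma')$ is a $\frac3{4\rho}$-step.*

*(b) Let $n=\infty$ and $0<\sigma\le D\le\frac14$. If $\gamma\le\sigma^2\ln(D/\sigma)$ and $\gamma-\gamma'=\sigma^2$, then $(\gamma,\gamma')$ is a $3D$-step.*

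*Proof.* See Appendix A. ∎

*Proof of Theorem 4.2(b).* For finite $n$, take $l=2m$, $\rho=36m$ and $\gamma_j=g(1-9j/\rho)$. Then $\gamma_l=g/2$ and $3/(4\rho)\le1/(4l)$. Lemmas 4.3 and 4.4(a) give

$$\max_{R_{rm}}\zeta\ge rg/4=\tfrac r{64}(36m)^{-n}.$$

For $n=\infty$, take $l=m$, $D=1/(12m)$ and $\gamma_j=D^2e^{-\omega_j}$, where now

$$\omega_0=4,\qquad \omega_{j+1}=\omega_j-\ln(1-2/\omega_j).$$

Then $\sigma^2:=\gamma_j-\gamma_{j+1}=2\gamma_j/\omega_j\le\gamma_j$. Hence $\ln(D/\sigma)\ge\omega_j/2$, and $\sigma^2\ln(D/\sigma)\ge\gamma_j$. Lemmas 4.3 and 4.4(b) give

$$\max_{R_{rm}}\zeta\ge\frac{r\,e^{-\omega_m}}{144m^2(m+1)}.$$

Finally, $\omega_j\to\infty$ and $\omega_{j+1}^2-\omega_j^2\to4$, so $\omega_m=(2+o(1))\sqrt m$. ∎

## 5. Composite cuts versus branching

To prove a bound on an objective, a solver adds the opposite inequality to $R_0$ and shows that $S$ is empty. We therefore compare proofs of infeasibility, and we assume $R_0\ne\emptyset$. Let $L\ge1$ be a Lipschitz constant of all $\phi_v$ in the maximum norm.

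A *branching tree* starts from $[0,1]^r$. At each internal vertex, it splits the current box into $\{x_i\le a\}$ and $\{x_i\ge a\}$, with $a$ in the current range of $x_i$. We write the condition on an edge $e$ as $g_e\le0$, where $g_e(x)=\pm(x_i-a)$.

For $\epsilon\in(0,1]$, the tree is an *$\epsilon$-certificate* if the following holds for every leaf box $B$. For each $x\in R_0$, there is a node $v$ such that $(x_{A_v},x_v)$ has distance at least $\epsilon$, in the maximum norm, from

$$\operatorname{conv}\big\{\big(y_{A_v},\phi_v(y_{A_v})\big)\ \big|\ y\in B\big\}.$$

In words, the strongest node-by-node relaxation of each leaf is infeasible with tolerance $\epsilon$. The tree may branch on any argument, original or auxiliary. A MIP relaxation that convexifies each node over the cells of a common grid corresponds to a tree whose leaves are these cells.

A *derivation* is a sequence of composite cuts, each for the set defined by $R_0$ and the earlier cuts. It is a *refutation* if the final set is empty. Throughout this section, $R$ denotes the current set and $\tau:=\epsilon/(6dL)$.

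We need two rules of inference. The first uses a leaf without assuming that $x$ lies in its box.

**Lemma 5.1.** *Fix a leaf of an $\epsilon$-certificate. Let $o$ be affine, and suppose that on $R$ we have $o\ge0$ and $o\ge g_e$ for every edge $e$ on the path to the leaf. Then $|V|$ cuts of order two for $R$ imply $o\ge3\tau$.*

*Proof.* The image of $R_0$ under $x\mapsto(x_{A_v},x_v)_{v\in V}$ has distance at least $\epsilon$ from the product of the hulls at the leaf. Separating these two convex sets gives affine functions $\alpha_v$ such that $\alpha_v\le0$ on the hull of node $v$, $\sum_v\|\nabla\alpha_v\|_1=1$, and

$$\sum_v\alpha_v(x_{A_v},x_v)\ge\epsilon\qquad\text{on }R_0.$$

Let the leaf box be $\prod_i[a_i^-,a_i^+]$. Comparing $y\in[0,1]^{A_v}$ with its projection onto this box gives

$$\alpha_v\big(y,\phi_v(y)\big)\le L\|\nabla\alpha_v\|_1\sum_{i\in A_v}\big[(y_i-a_i^+)^++(a_i^--y_i)^+\big].$$

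Each hinge is zero on $R$ or equals some $g_e^+$, so $o$ overestimates it. The resulting cuts are $\alpha_v\le2dL\|\nabla\alpha_v\|_1\,o$. Their sum gives $\epsilon\le2dL\,o$. ∎

The second rule removes a quadratic penalty using finitely many cuts. For an integer $K\ge2$, let $\Gamma=\{0,1/K,\dots,1\}$. For $J\subseteq[r]$, let $Q_{J,t}=\sum_{i\in J}q_{i,t_i}$.

**Lemma 5.2.** *Let the program have squares, let $M>0$, and suppose that $\ell+MQ_{J,t}\ge0$ on $R$ for all $t\in\Gamma^J$. Then $\ell+3|J|M/K\ge0$ can be derived with at most $(K+1)^{|J|+2}$ cuts of order one.*

*Proof.* First let $J=\{i\}$. Taking $t$ nearest to $x_i$ gives $\ell+M/(4K^2)+M\Delta_i\ge0$. Apply (4.2) with $n=1$, $\eta=1/K$ and $\kappa=K$. With $K+1$ cuts, we obtain

$$\ell+\frac{5M}{4K^2}+M\Big(1-\frac1K\Big)q_{i,t}\ge0\qquad\text{for all }t\in\Gamma.$$

Perform this step $\lceil K\ln K\rceil\le K(K-1)$ times, using at most $K^3$ cuts. The added constants sum to at most $5M/(4K)$, and the coefficient of $q_{i,t}$ falls to at most $M/K$. Since $0\le q_{i,0}=w_i\le1$, we obtain $\ell+3M/K\ge0$.

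For general $J$, remove the coordinates one at a time, once for each grid point in the remaining coordinates. This uses at most $K^3\sum_{j<|J|}(K+1)^j\le(K+1)^{|J|+2}$ cuts. ∎

**Theorem 5.3.** *Suppose that a program with squares has an $\epsilon$-certificate with $T\ge2$ leaves.*

*(a) If each path branches on at most $b$ distinct arguments, then, for $n=\infty$, we have $R_k=\emptyset$ for some $k=O\big(b\log^2(2bdL/\epsilon)\big)$.*

*(b) There is a refutation with at most $|V|\,(dLT/\epsilon)^{O(\log T)}$ cuts of order two.*

*The implied constants are absolute.*

The bound in (a) does not depend on $T$. For a MIP relaxation, it is thus independent of the number of discretization points.

*Proof of (a).* For a vertex with box $B$, let $J$ be the set of arguments branched on above it. We show, from the leaves upward, that

$$Q_{J,t}\ge8\tau^2-(b-|J|)\theta_m\quad\text{on }R_{1+(b-|J|)m}\qquad\text{for all }t\in B.$$

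At a leaf, put $o=\tau+Q_{J,t}/(4\tau)$. For an edge $e$ of the path with argument $i$, we have $g_e(x)\le|x_i-t_i|\le o$. Lemma 5.1 then gives $Q_{J,t}\ge8\tau^2$ on $R_1$.

Consider a vertex that branches on $i$. If $i\in J$, its claim is the union of the claims of its children. Otherwise, the children give the inequality with the additional term $q_{i,s}$ for every $s\in[0,1]$. Lemma 4.1 removes this term in $m$ rounds at a loss of $\theta_m$.

At the root, the claim reads $0\ge8\tau^2-b\theta_m$. Hence $R_{1+bm}=\emptyset$ once $b\theta_m<8\tau^2$, and Theorem 4.2(a) bounds the required $m$. ∎

*Proof of (b).* Conditioning on every variable of a path would cost a factor exponential in the depth. Instead, we condition on at most $\log_2T$ variables and derive the other branching conditions. For this we order the tree as in the width bound for tree-like resolution [5].

*Ordering the leaves.* At each internal vertex, call the edge to a child with fewest leaves *light*, and the other edge *heavy*. Number the leaves $1,\dots,T$ in depth-first order, visiting light edges first. Let $F_\lambda$ be the set of light edges on the path to leaf $\lambda$, and let $J_\lambda$ be the set of their arguments. Then $|F_\lambda|\le H:=\lfloor\log_2T\rfloor$ and $F_T=\emptyset$.

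Let $e$ be a heavy edge on the path to $\lambda$, and let $\bar e$ be its sibling, so that $g_{\bar e}=-g_e$. The last leaf $\lambda'$ below $\bar e$ is reached from $\bar e$ by heavy edges. Therefore

$$\lambda'<\lambda\qquad\text{and}\qquad F_{\lambda'}\subseteq F_\lambda\cup\{\bar e\}.\tag{5.1}$$

*The inequalities to be derived.* Put

$$\delta=\tau/T,\qquad M=2/\delta^2,\qquad M'=M/\tau,\qquad K=\lceil3(H+1)M'/\tau\rceil.$$

Note that $M'\ge M$, and that $|y|\le\delta+My^2$ whenever $|y|\le1$. For $\lambda=1,\dots,T$ in turn, we derive

$$M'Q_{J_\lambda,t}\ge1\qquad\text{for all }t\in\Gamma^{J_\lambda}\text{ with }g_e(t)\le(T-\lambda)\delta\text{ for all }e\in F_\lambda.\tag{5.2}$$

For $\lambda=T$, this reads $0\ge1$.

Fix $\lambda$ and such a $t$. Write $J=J_\lambda$ and $o=2\tau+MQ_{J,t}$. It suffices to derive $o\ge g_e$ for every edge on the path to $\lambda$. Indeed, Lemma 5.1 then gives $o\ge3\tau$, which is (5.2).

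*Light edges.* If $e\in F_\lambda$ has argument $i$, then

$$g_e(x)\le g_e(t)+|x_i-t_i|\le T\delta+Mq_{i,t_i}\le o.$$

*Heavy edges.* Let $e$ be heavy, with argument $j$. Put $J'=J\cup\{j\}$ and $\ell=\tau+MQ_{J,t}-g_e$. We claim that $\ell+M'Q_{J',s}\ge0$ on $R$ for every $s\in\Gamma^{J'}$. There are three cases.

1. If $g_e(s)\le0$, then $g_e(x)\le|x_j-s_j|\le\delta+Mq_{j,s_j}$. The claim follows since $\delta\le\tau$.
2. If $|s_i-t_i|>\delta$ for some $i\in J$, then $q_{i,t_i}+q_{i,s_i}\ge\delta^2/2$. Hence $MQ_{J,t}+M'Q_{J',s}\ge1\ge g_e$.
3. Otherwise, take $\bar e$ and $\lambda'$ as in (5.1). We have $g_{\bar e}(s)<0$, and $g_{e'}(s)\le(T-\lambda+1)\delta\le(T-\lambda')\delta$ for all $e'\in F_\lambda$. So (5.2) has already been derived for $\lambda'$ and the restriction of $s$ to $J_{\lambda'}\subseteq J'$. Hence $M'Q_{J',s}\ge1\ge g_e$.

Lemma 5.2 and the choice of $K$ now give $\ell+\tau\ge0$, that is, $o\ge g_e$.

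*Counting.* There are $T$ leaves, at most $(K+1)^H$ points $t$ per leaf, and fewer than $T$ heavy edges per path. The number of cuts is therefore at most

$$T(K+1)^H\big(T(K+1)^{H+3}+|V|\big).$$

Since $K=O\big(T^3(dL/\epsilon)^4\big)$, the bound follows. ∎

No such simulation holds in the opposite direction. As in the 0–1 case [4], a separable problem shows this.

**Example 5.4.** For $i\in[r]$, take the nodes $w_i=x_i^2$ and $z_i=x_i^3$. Let $R_0$ be given by $0\le z\le1$, by (4.1) with $\Lambda=3$, and by $\sum_i(z_i-w_i)\le-r/5$.

By (4.1), $z_i-w_i\ge x_i^3-x_i^2-4\Delta_i\ge-\frac4{27}-4q_{i,t}$ for all $t$. Lemma 5.2 with $K=240$ derives $z_i-w_i\ge-\frac4{27}-\frac1{20}>-\frac15$. Hence $O(r)$ cuts refute the program.

Now consider a leaf of any tree whose path branches on at most $7r/15$ arguments. For these arguments, choose $x_i$ in the leaf box with $w_i=x_i^2$ and $z_i=x_i^3$, so that $z_i-w_i\le0$. For the others, choose $(x_i,w_i,z_i)=(\frac12,\frac12,\frac18)$, so that $z_i-w_i=-\frac38$. The resulting point lies in $R_0$ and in the hull of every node at the leaf. Thus every leaf of a certificate has depth greater than $7r/15$, and $T\ge2^{7r/15}$.

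## 6. Extensions

### 6.1. A finite cutting-plane algorithm

Suitable cuts can be found without computing a closure or knowing a tree. Consider minimizing $\langle c,x\rangle$ over $S$ in the original variables, assuming only that the outer-functions are $L$-Lipschitz. Fix $\epsilon\in(0,1]$ and an integer $K\ge2dL/\epsilon$, and put $\delta=1/K$. For $t\in\Gamma^r$, define the perturbed objective and its value on the current set:

$$f_t(x)=\frac{2r}\epsilon\langle c,x\rangle+\sum_{i\in[r]}(t_i^2-2t_ix_i),\qquad \Phi(t)=\min_{x\in R}f_t(x).$$

**Algorithm 1.** Start with $R=R_0$ and any $t\in\Gamma^r$, and repeat the following steps.

1. While changing one coordinate of $t$ by $\pm\delta$ within $\Gamma^r$ decreases $\Phi$, make that change.
2. Put $h=f_t-\Phi(t)$. For each $v\in V$, add to $R$ the two inequalities $|x_v-\phi_v(t_{A_v})|\le dL\,(h(x)+\delta^2)/(2\delta)$.
3. If $R=\emptyset$, report that $S$ is empty. Otherwise, let $p$ minimize $f_t$ over $R$. If $h(p)\le\delta^2$, return $p$.

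If $R_0$ is a polytope, every subproblem is a linear program.

**Proposition 6.1.** *Algorithm 1 adds only composite cuts of order one. It stops after at most $1+K^2(K+1)^r\Omega$ iterations, where $\Omega$ is the largest range of any $f_t$ on $R_0$. A returned point satisfies $\nu(p)\le\epsilon$, and $\langle c,p\rangle\le\langle c,x\rangle+\epsilon$ for all $x\in S$.*

*Proof.* Changing $t_i$ by $\pm\delta$ adds $\delta^2\mp2\delta(x_i-t_i)$ to $f_t$. After step 1 we therefore have, on $R$,

$$|x_i-t_i|\le(h+\delta^2)/(2\delta).$$

If a neighbor of $t$ lies outside the grid, the corresponding half of this inequality follows from $0\le x_i\le1$. Since $|\phi_v(y)-\phi_v(t_{A_v})|\le L\sum_{i\in A_v}|y_i-t_i|$, step 2 adds cuts of order one.

Each iteration except the last raises $\Phi(t)$ by more than $\delta^2$, and no value of $\Phi$ ever decreases. This bounds the number of iterations.

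If $h(p)\le\delta^2$, then $|p_i-t_i|\le\delta$ for all $i$, and $\nu(p)\le(d+1)L\delta\le\epsilon$. For $x\in S\subseteq R$, the inequality $f_t(p)\le f_t(x)$ gives $\langle c,p-x\rangle\le\epsilon$. ∎

### 6.2. Cuts in the variables of the MIP relaxation

The MIP relaxation of [14] has a continuous variable for each truncation $\min\{x_i,a\}$. If these variables are kept, branches become faces, and the simulation becomes linear as in the 0–1 case [10, 4]. No binary variables are needed.

**Proposition 6.2.** *Given an $\epsilon$-certificate with $T$ leaves, add the node $s_{ia}=\min\{x_i,a\}$ and the constraints $0\le s_{ia}\le\min\{x_i,a\}$ for each of its branchings. The enlarged program has a refutation with fewer than $T(|V|+1)$ cuts of order two, where $V$ is the original set of nodes.*

*Proof.* For the two edges of a branching, put $o_e=x_i-s_{ia}$ if $g_e=x_i-a$, and $o_e=a-s_{ia}$ if $g_e=a-x_i$. In both cases $o_e\ge g_e^+$. For a vertex, let $o$ be the sum of $o_e$ along its path. We derive $o\ge3\tau$ at every vertex.

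At a leaf, this is Lemma 5.1 for the original nodes. At an internal vertex, the inequalities of the two children say that $u=s_{ia}+3\tau-o$ is an estimator of $x_i$ at level $a$. The composite cut $u\le s_{ia}$ is $o\ge3\tau$. At the root, this reads $0\ge3\tau$. ∎

## 7. Conclusion

We showed that composite relaxations, when repeated, are a complete method for factorable programming. First, one estimator per inner-function gives convergence to the convex hull in the original variables. Second, with squares, each further estimator raises the order of convergence by exactly one, and unrestricted estimators give a root-exponential rate with a sharp constant. Third, composite cuts simulate spatial branching with quasi-polynomial overhead and can be exponentially more efficient.

These results count rounds and cuts; they do not show that a particular separation rule is fast in practice. We leave open the exact rate in the original variables, and whether the overhead in Theorem 5.3(b) can be made polynomial without further variables.

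## Appendix A. Proof of Lemma 4.4

Two observations apply to both parts. First, it suffices to have $\mathbb EZ^2\ge\gamma$. Indeed, for $s\in[0,1]$,

$$\mathbb E|sZ-c|\le s\,\mathbb E|Z-c|+(1-s)|c|\le\mathbb E|Z-c|,$$

so $Z$ can be scaled down.

Second, call $c$ *inactive* if $Z\le c$ almost surely or $Z\ge c$ almost surely. Then $\mathbb E|Z-c|=|c|$, so the symmetric variable $W=\pm\sqrt{\gamma-\gamma'}$ works by Jensen's inequality. It has the required size, since $\sqrt{9g/\rho}\le3/(4\rho)$ in (a) and $\sigma\le D$ in (b).

### A.1. Part (a)

Consider the points $\pm\rho^{-j}/4$ for $0\le j\le\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. These $n+2$ points bound $n+1$ disjoint open intervals. One of these intervals contains none of the given reals.

If it is the central interval $(-\sqrt g,\sqrt g)$, which occurs only for even $n$, take $Z=\pm\sqrt g$. All the given reals are then inactive.

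Otherwise, by symmetry, the interval is $(e',e)$ with $0\le e'\le e/\rho$, $e\le1/4$ and $e^2\ge\rho g$. Let $Z$ have mean zero and take the values $e$ and $-g/e$. Then $\mathbb EZ^2=g$ and $\mathbb E|Z|\le2g/e$. Since $g/e\le e/\rho$, we have $|Z|\le1/4$, and every given $c$ that is not inactive has $|c|\le e/\rho$.

Put $\pi=\rho g/e^2\le1$. Let $W=\pm3e/\rho$ with probability $\pi/2$ each, and $W=0$ otherwise. Then $\mathbb EW^2=9g/\rho$ and $|W|\le3/(4\rho)$. For $|c|\le e/\rho$,

$$\mathbb E|W-c|=|c|+\pi\Big(\frac{3e}\rho-|c|\Big)\ge|c|+\frac{2g}e\ge\mathbb E|Z-c|.\qquad∎$$

### A.2. Part (b)

We use the extremal distributions in Scarf's inventory bound [19]. Let $Z_0$ have distribution function $\frac12\big(1+c/\sqrt{c^2+\sigma^2}\big)$. It is symmetric and integrable. Moreover,

$$\mathbb E|Z_0-c|=\sqrt{c^2+\sigma^2},$$

because both sides have the same derivative in $c$, and both equal $|c|+o(1)$ as $c\to\infty$.

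Let $Z$ be the projection of $Z_0$ onto $[-D,D]$. It has mean zero, and

$$\mathbb EZ^2=\int_0^D2c\Big(1-\frac c{\sqrt{c^2+\sigma^2}}\Big)dc=D^2-D\sqrt{D^2+\sigma^2}+\sigma^2\operatorname{arsinh}\frac D\sigma.$$

This is at least $\sigma^2\big(\ln(2D/\sigma)-\frac12\big)\ge\sigma^2\ln(D/\sigma)\ge\gamma$.

Every $c$ with $|c|\ge D$ is inactive. For $|c|<D$, let $W$ have mean zero and take the values $c\pm\sqrt{c^2+\sigma^2}$. Then $\mathbb EW^2=\sigma^2$ and $|W|\le2D+\sigma\le3D$. Finally,

$$\mathbb E|W-c|=\sqrt{c^2+\sigma^2}=\mathbb E|Z_0-c|\ge\mathbb E|Z-c|.\qquad∎$$
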